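# Parameter Counting by Self-Similarity: A Short Proof of the Generalization Bound for CARE

Claude

*Autonomous unpublished manuscript*

***Abstract*—Models trained on odd-one-out judgements observe only a small fraction of all possible triplets. For their CARE architecture, Alves and Ledent showed that the number of parameters nevertheless governs the generalization gap, with no logarithmic factor in the sample size. Their proof imports an empirical process bound which rests on chaining and on Talagrand's concentration inequality. We give a short proof from first principles. We cut the loss class into pieces of diameter one half and observe that each piece, once recentred and doubled, is a class of the same kind. By the Cauchy–Schwarz inequality, the worst normalized exponential moment is then bounded in terms of its own square root, and the high-probability bound follows. The only concentration estimate used is Hoeffding's lemma for a single function. The result holds for every sample size and has explicit constants.**

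***Index Terms*—Generalization Bounds, Parameter Counting, Odd-one-out Problem, Maximal Inequalities.**

## I. Introduction

In cognitive science and in recommendation, feedback often consists of a choice among three items. A catalogue of $n$ items produces on the order of $n^3$ triplets, so most triplets are never observed. This raises the question of how many are needed for learning.

Alves and Ledent [1] answered it for their network CARE, which jointly learns item embeddings and a permutation-invariant summary of each triplet. Their Theorem 3.1 bounds the generalization gap on $N$ samples by a constant times

$$\sqrt{\frac{p\log(R\Gamma/\Lambda)+\log(1/\delta)}{N}}.$$

Here $p$ is the number of parameters, $R$ and $\Gamma$ constrain the weights, and $\Lambda$ is the margin. The difficulty lies in what the logarithm does not contain: the usual union bound over one fine net would put $N$ inside it.

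In this paper we obtain the full bound from one *coarse* partition. The error left by that partition is not small, but it is a half-size instance of the original problem. It can therefore be absorbed into the quantity being estimated.

We make the following contributions:

- we replace the empirical process machinery behind [1] by one self-bounding inequality (Proposition A.1), with no symmetrization, no sum over scales and no concentration inequality for suprema;
- we treat the network by normalizing its matrices (Proposition A.3), which dispenses with the unfolded operators and auxiliary skip connections of [1];
- we obtain explicit constants and remove the requirement that $N$ be large.

## II. Related Works

**Parameter counting:** The proof in [1] follows Long and Sedghi [2], who show that the loss is Lipschitz in the parameters and credit this technique to [3]. The probabilistic step is then delegated to Giné and Guillou [4], whose bound combines an entropy estimate with Talagrand's inequality [5]. We keep the Lipschitz parametrization and replace the probabilistic step. A later parameter-counting bound for contrastive learning [6, Theorem 4] concerns a different model and retains a logarithm of the sample size.

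**Maximal inequalities:** The textbook way to avoid $\log N$ combines symmetrization, Dudley's chaining bound and the bounded differences inequality; see [7]. One can also run a chaining argument directly on moments [8] or, using Hölder's inequality, on exponential moments [9]. Inequalities like Proposition A.1 are thus known, and unrolling our recursion would give a chaining argument of the last kind. Our simplification is that the recursion closes after one step, so there is no chain to build, no weights to choose and no series to sum. We have not found this form of the argument in the literature.

**Absorption and rescaling:** Absorbing a remainder into the left-hand side is familiar from the net bound for operator norms [7], and taking a best constant over a family closed under rescaling is the usual device of induction on scales. In chaining theory, the closest relative we know is van Handel's contraction principle [10]. It bounds a deterministic chaining functional by a fraction of itself plus an explicit term, whereas we work with the exponential moment of the supremum. Rescaling ReLU layers and propagating perturbations layer by layer are standard; see, for instance, [11].

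## III. Model and properties

### A. CARE model

We recall the model of [1]. The $n$ items form a set $E$. Item $e$ has an embedding $x_e\in\mathbb R^d$, which is a column of a matrix $\chi\in\mathbb R^{d\times n}$.

**Context vector:** Given a triplet $(e_1,e_2,e_3)$, let $Y\in\mathbb R^{2d\times 9}$ have as columns the nine concatenations of $x_{e_i}$ and $x_{e_j}$. With $\sigma$ the entrywise ReLU and $\sigma_{\max}$ the row-wise maximum, set

$$Z=\sigma_{\max}\big(\sigma(W^{L_1}\cdots\sigma(W^1Y)\cdots)\big),\qquad \rho_\theta=\sigma(W^{L}\cdots\sigma(W^{L_1+1}Z)\cdots)\in\mathbb R^d .$$

The two networks have $L_1,L_2\geqslant1$ layers and $D_1,D_2$ weights. We number their $L=L_1+L_2$ matrices consecutively. The parameter $\theta=(\chi,W^1,\dots,W^L)$ has

$$p=dn+D_1+D_2\geqslant4$$

entries.

**Scores and loss:** The three scores are $f_i=\|\rho_\theta-x_{e_i}\|$. For a labelled triplet $z=(y,e_1,e_2,e_3)$, the margin loss of [1] can be written as

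$$\ell_\theta(z)=\psi\Big(\frac1\Lambda\min_{i\neq y}(f_y-f_i)\Big),\qquad \psi(t)=\min\{1,\max\{0,1-t\}\}. \tag{1}$$

It takes values in $[0,1]$, and it moves by at most $2\eta/\Lambda$ when each score moves by at most $\eta$.

### B. On the generalization performance of CARE

Fix $R,\Gamma,\Lambda>0$. As in [1], let $\Theta$ be the set of parameters satisfying

$$\|\chi\|_{\rm Fr}+\sum_{k=1}^L\|W^k\|_{\rm Fr}\leqslant R,\qquad \|\chi\|_{\rm Fr}\prod_{k=1}^L\big(1+\|W^k\|_{\rm Fr}\big)\leqslant\Gamma. \tag{2}$$

Put $\beta=\max\{1,1/\max\{R,\Gamma\}\}$ and $A=\beta R\Gamma$. Thus $A=\max\{R\Gamma,\min\{R,\Gamma\}\}$, and $A=R\Gamma$ as soon as $R\geqslant1$ or $\Gamma\geqslant1$.

**Theorem 3.1:** Let $N\geqslant1$ and $0<\delta<1$. Draw $z_1,\dots,z_N$ i.i.d. from any distribution on $\{1,2,3\}\times E^3$, and write $\widehat{\mathbb E}$ for the sample average. With probability at least $1-\delta$, every $\theta\in\Theta$ satisfies

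$$\mathbb E\,\ell_\theta-\widehat{\mathbb E}\,\ell_\theta\leqslant\sqrt{\frac{4(p+1)\log(4+640A/\Lambda)+2\log(1/\delta)}{N}}. \tag{3}$$

In particular, if $R\Gamma/\Lambda\geqslant2$, then on the same event

$$\mathbb E\,\ell_\theta-\widehat{\mathbb E}\,\ell_\theta\leqslant C\sqrt{\frac{(dn+D_1+D_2)\log(R\Gamma/\Lambda)+\log(1/\delta)}{N}}, \tag{4}$$

where $C=\sqrt{55+5\log_2\beta}$.

*Proof 3.1:* Given in the Appendix, A.1–A.5.

**Remarks:**

1) Inequality (4) is Theorem 3.1 of [1], where $C$ is named in the text but omitted from the display. A lower bound on $R\Gamma/\Lambda$ is implicit there, since the radicand can otherwise be negative. Our threshold $2$ can be replaced by any number above $1$ by changing $C$, and (3) needs no threshold.

2) We have $C<8$ if $R\geqslant1$ or $\Gamma\geqslant1$, and $C\leqslant10$ unless both are below $1/512$. In all cases $C$ is bounded in terms of $R$, which is a fixed constant in [1]. The argument of [1] assumes that a Lipschitz constant of order $R\Gamma$ exceeds $5$, so it does not address the limit $R,\Gamma\to0$. Proposition A.6, which is not needed for Theorem 3.1, shows that an absolute constant works even in that limit.

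3) Our normalization also repairs a step of [1]. Proposition A.4 there bounds a product of norms with one factor omitted by the full product, which fails when the omitted factor is small. For example, on input $1$ the scalar networks with weights $(0,m)$ and $(1/m,m)$ have outputs $0$ and $1$. Yet their weights differ by $1/m$, and both products are at most $1$.

## IV. Conclusion

The parameter-counting bound for CARE follows from two rescalings. Rescaling the layers gives a Lipschitz parametrization whose constant does not depend on the depth. Rescaling the pieces of a coarse partition closes the estimate of the exponential moment. The second step uses nothing specific to triplets, so it can serve in other parameter-counting bounds as well.

## Appendix

All probability spaces below are finite, so measurability is automatic.

Let $K,q\geqslant1$. Call a nonempty subset of the unit ball of a seminormed space **$(K,q)$-small** if, for every $0<\varepsilon\leqslant1$, it can be partitioned into at most $(K/\varepsilon)^q$ sets of diameter at most $\varepsilon$.

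**Proposition A.1:** Let $\Delta$ be a random linear functional such that, for all $\|g\|\leqslant1$ and $\lambda>0$,

$$\Delta(g)\leqslant2\qquad\text{and}\qquad\mathbb E\,\mathrm e^{\lambda\Delta(g)}\leqslant \mathrm e^{\lambda^2/(2N)}. \tag{5}$$

Then every $(K,q)$-small set $G$ satisfies, for all $\lambda>0$,

$$m(G):=\mathbb E\sup_{g\in G}\mathrm e^{\lambda\Delta(g)}\leqslant(4K)^{2q}\,\mathrm e^{2\lambda^2/N}.$$

*Proof A.2 (Proof of Proposition A.1):* Fix $q$ and $\lambda$. Let $M$ be the supremum of $m(G)/K^{2q}$ over all $K\geqslant1$ and all $(K,q)$-small sets $G$. Then $0<M\leqslant \mathrm e^{2\lambda}<\infty$.

Split a $(K,q)$-small set $G$ into at most $(2K)^q$ nonempty pieces $G_j$ of diameter at most $1/2$, and pick $g_j\in G_j$. The set $H_j=2(G_j-g_j)$ lies in the unit ball. It is $(2K,q)$-small, because a partition of $G$ at scale $\varepsilon/2$ induces one of $H_j$ at scale $\varepsilon$. Since $G_j=g_j+\frac12H_j$, the Cauchy–Schwarz inequality gives

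$$\begin{aligned}
m(G)&\leqslant\sum_j\mathbb E\Big[\mathrm e^{\lambda\Delta(g_j)}\sup_{h\in H_j}\mathrm e^{\lambda\Delta(h)/2}\Big]\\
&\leqslant\sum_j\sqrt{\mathbb E\,\mathrm e^{2\lambda\Delta(g_j)}}\,\sqrt{m(H_j)}\\
&\leqslant(2K)^q\cdot \mathrm e^{\lambda^2/N}\cdot(2K)^q\sqrt M .
\end{aligned}$$

Dividing by $K^{2q}$ and taking the supremum yields $M\leqslant4^q\,\mathrm e^{\lambda^2/N}\sqrt M$. Hence $M\leqslant4^{2q}\,\mathrm e^{2\lambda^2/N}$. ∎

We turn to the network. For a tuple $U=(U^0,\dots,U^L)$ of the same shape as $\theta$, put $\|U\|=\max_k\|U^k\|_{\rm Fr}$.

**Proposition A.3:**

(i) If $\|U\|,\|V\|\leqslant1$, then on every triplet

$$\|\rho_U\|\leqslant5\qquad\text{and}\qquad\|\rho_U-\rho_V\|\leqslant5(L+1)\|U-V\|.$$

(ii) For each $\theta\in\Theta$ there are $U$ and $\tau$, with $\|U\|\leqslant1$ and $0\leqslant\tau\leqslant1$, such that

$$\chi=\tau A\,U^0\qquad\text{and}\qquad\rho_\theta=\frac{R\Gamma}{L}\,\rho_U\quad\text{on every triplet}.$$

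*Proof A.4 (Proof of Proposition A.3):* (i) The matrix $Y$ is linear in the embedding matrix and consists of $18$ blocks, each a column of that matrix. As $\sqrt{18}<5$, the inputs $Y$ for $U$ and $V$ have Frobenius norm at most $5$ and differ by at most $5\|U-V\|$.

The maps $\sigma$ and $\sigma_{\max}$ fix $0$ and are $1$-Lipschitz for the Frobenius norm. Hence the activations $H,H'$ of the two networks always have norm at most $5$, and each of the $L$ matrix multiplications satisfies

$$\|U^kH-V^kH'\|_{\rm Fr}\leqslant\|H-H'\|_{\rm Fr}+5\|U-V\|.$$

Adding these increments proves (i).

(ii) Put $a=\|\chi\|_{\rm Fr}$ and $w_k=\|W^k\|_{\rm Fr}$. By (2), the smallest $w_k$ is at most $R/L$, and the product of $a$ with the remaining $w_k$ is at most $\Gamma$. Therefore

$$s:=a\,w_1\cdots w_L\leqslant R\Gamma/L .$$

Define $U$ by dividing each nonzero matrix of $\theta$ by its norm and then multiplying the last matrix by $sL/(R\Gamma)\leqslant1$. The context vector is positively homogeneous in each matrix, so $\rho_\theta=(R\Gamma/L)\rho_U$. Finally, (2) gives $a\leqslant\min\{R,\Gamma\}\leqslant A$, and we take $\tau=a/A$. ∎

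*Proof A.5 (Proof of Theorem 3.1):* We first recall the volume bound: any subset of the unit ball of a $q$-dimensional normed space splits into at most $(1+4/r)^q$ sets of diameter at most $r$. To see this, take a maximal family of its points at mutual distances greater than $r/2$, and assign every point to a nearest member. The balls of radius $r/4$ around the members are disjoint and lie in a ball of radius $1+r/4$, so comparing volumes bounds their number.

Let $g_\theta=2\ell_\theta-1$ and $G=\{g_\theta:\theta\in\Theta\}$. This set lies in the unit ball of the supremum norm. For each $\theta$ fix a pair $(U,\tau)$ as in Proposition A.3(ii), viewed as a point of the unit ball of $\mathbb R^{p+1}$ with norm $\max\{\|U\|,|\tau|\}$.

Suppose two such pairs are within distance $r$. Since $L\geqslant2$, the context vectors differ by at most $5(L+1)R\Gamma r/L\leqslant8Ar$. The embeddings differ by at most $2Ar$. So the scores differ by at most $10Ar$, and by (1) the functions $g_\theta$ differ by at most $40Ar/\Lambda$. The volume bound with $r=\varepsilon\Lambda/(40A)$ now shows that $G$ is $(K,q)$-small for

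$$K=1+160A/\Lambda,\qquad q=p+1 .$$

Hoeffding's lemma states that $\mathbb E\,\mathrm e^{u(\mathbb EX-X)}\leqslant \mathrm e^{u^2/2}$ when $|X|\leqslant1$. Applying it with $u=\lambda/N$ to each independent sample shows that $\Delta(g)=\mathbb Eg-\widehat{\mathbb E}g$ satisfies (5). For $t>0$, Markov's inequality and Proposition A.1 with $\lambda=Nt/2$ give

$$\mathbb P\Big(\sup_{\theta\in\Theta}\big(\mathbb E\,\ell_\theta-\widehat{\mathbb E}\,\ell_\theta\big)>t\Big)\leqslant \mathrm e^{-2\lambda t}\,m(G)\leqslant(4K)^{2q}\,\mathrm e^{-Nt^2/2}.$$

Setting the right-hand side equal to $\delta$ proves (3).

Finally, suppose $\kappa:=R\Gamma/\Lambda\geqslant2$. Then $4K=4+640\beta\kappa\leqslant2^{10}\beta\kappa\leqslant\kappa^{11+\log_2\beta}$. Together with $4(p+1)\leqslant5p$, this gives (4). ∎

The proof of Theorem 3.1 is complete. The following supplement concerns only the limit $R,\Gamma\to0$ of Remark 2.

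**Proposition A.6:** Inequality (4) holds with probability at least $1-\delta$, with an absolute constant $C$, whenever $\kappa=R\Gamma/\Lambda\geqslant2$.

*Proof A.7 (Proof of Proposition A.6):* We use one classical fact. Compose a vector space of functions of dimension at most $n$ with a fixed nondecreasing map into $[0,1]$. The resulting class has pseudo-dimension at most $n$ [13, Ch. 11]. Hence, for every probability measure $Q$ and $0<\eta\leqslant1$, it has an $\eta$-cover in $L^1(Q)$ of size at most $\mathrm e(n+1)(2\mathrm e/\eta)^n$ [12].

Below, $c$ denotes varying absolute constants and $0<\varepsilon\leqslant1$. Measure embeddings and context vectors in units of $\Lambda$, so that $\rho=(\kappa/L)\rho_U$ and $\|\rho\|\leqslant3\kappa$. Write

$$\|\rho-x\|=\|x\|+b(\rho,x),\qquad |b|\leqslant3\kappa .$$

Clipping the two differences $\|x_{e_y}\|-\|x_{e_i}\|$, $i\neq y$, to $[-7\kappa,7\kappa]$ does not change (1). The loss is thus a $c$-Lipschitz function of three $b$-terms and two clipped differences.

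For a unit vector $u$ and $r>0$, we have

$$r-\langle\rho,u\rangle\leqslant\|\rho-ru\|\leqslant r-\langle\rho,u\rangle+\frac{\|\rho\|^2}{2r}.$$

So projecting $x$ radially onto the ball of radius $9\kappa^2/\varepsilon$ changes $b$ by at most $\varepsilon$. Moreover, $b$ is $2$-Lipschitz in each argument. Apply the volume bound to $U$ at scale $\varepsilon/\kappa$, and to each of the $n$ projected embeddings at scale $\varepsilon$. This splits $\Theta$ into at most $(c\kappa/\varepsilon)^{p+2dn}$ parts, on each of which the $b$-terms vary by at most $c\varepsilon$ at every $z$.

Now fix the sample and let $Q$ be its empirical measure. Apply the classical fact with $\eta=(\varepsilon/(14\kappa))^2$ to each clipped difference, rescaled to $[0,1]$. Since $\|h\|_2^2\leqslant\|h\|_1$ when $|h|\leqslant1$, each of these two classes splits into at most $(c\kappa/\varepsilon)^{2n}$ sets of $L^2(Q)$-diameter at most $c\varepsilon$. Intersecting the three partitions and adjusting $\varepsilon$ by a constant factor shows that $G$ is $(c\kappa,7p)$-small in $L^2(Q)$.

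For independent uniform signs $\xi_i$, the functional $\Delta'(g)=N^{-1}\sum_i\xi_ig(z_i)$ satisfies (5) in this seminorm. Symmetrization (Jensen's inequality with an independent copy of the sample, followed by Cauchy–Schwarz) and Proposition A.1 give

$$\mathbb E\sup_{g\in G}\mathrm e^{\lambda\Delta(g)}\leqslant\mathbb E\sup_{g\in G}\mathrm e^{2\lambda\Delta'(g)}\leqslant(c\kappa)^{14p}\,\mathrm e^{8\lambda^2/N}.$$

By Markov's inequality with $\lambda=Nt/8$, the gap exceeds $t$ for some $\theta\in\Theta$ with probability at most $(c\kappa)^{14p}\,\mathrm e^{-Nt^2/8}$. Since $\kappa\geqslant2$, the claim follows. ∎
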